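# Evaluation and selection of models for out-of-sample prediction when the models are found by backward elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study backward elimination in Gaussian regression with random design, where the number $p$ of variables is proportional to the sample size $n$ and their covariance matrix is unknown. The search can reach any of $2^p$ models, too many for existing results on generalized cross-validation. We show that this criterion underestimates the out-of-sample prediction error by a non-vanishing amount along the bulk of the search path. We then correct it, using the variables that narrowly escaped elimination. The corrected criterion needs one run of the search and no further data. It estimates the prediction errors of all models on the path simultaneously, at rate $n^{-1/2}$ up to logarithms. Apart from Gaussianity, we assume only that $p/n$ stays away from one and that the correlation matrix of the data stays away from singularity. As consequences, we obtain an asymptotically optimal stopping rule and asymptotically valid prediction intervals after the search. We also show that no criterion can evaluate all $2^p$ models consistently.

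## 1. Introduction

When a regression has hundreds of potential explanatory variables, its submodels cannot all be compared. One typically runs a greedy search, such as backward elimination, and compares the few models that the search visits. These models were chosen because they fit the sample well, and the usual estimates of their performance ignore this. Breiman (1992) called the practice a "quiet scandal".

The difficulty is acute if the number of variables is comparable to the sample size and the goal is out-of-sample prediction. The performance of a model then depends on a covariance matrix that cannot be estimated consistently. We show that, for backward elimination with Gaussian data, the effect of the search can nevertheless be measured and removed.

### 1.1. Classical procedures

For candidate models that are specified in advance, the problem is well understood. Breiman and Freedman (1983) analyze the $S_p$ criterion for nested models. Leeb (2008) shows that $S_p$ and generalized cross-validation (GCV) estimate the conditional prediction error uniformly over a family $\mathcal M$. The error is of order $(\log(\#\mathcal M+1)/n)^{1/2}$, even if the dimension of the models is proportional to $n$. Leeb (2009) derives prediction intervals after selection.

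These results require $\log\#\mathcal M=o(n)$, which excludes the subsets of $p\asymp n$ variables. In the simulations of Leeb (2008), backward elimination is accordingly applied to 20 blocks of 50 variables each. That paper notes that the search makes GCV optimistic, and that accuracy deteriorates as the blocks get smaller. We treat blocks of size one, that is, the textbook procedure.

The other classical remedy is to repeat the search on subsamples (Breiman and Spector (1992)). Stepwise methods are unstable (Breiman (1996)), so the repeated searches evaluate models that can be quite different from those at hand.

### 1.2. New approaches

We find that the optimism of GCV is unavoidable: it occurs for every distribution that we consider (Theorem 3.4). Our main result, Theorem 3.2, is that it can be corrected. Up to logarithms, the models on the search path can be evaluated as accurately as if the order of elimination had been fixed in advance. No sparsity, signal strength or upper eigenvalue condition is needed. We know of no published consistent estimator of these errors for a stepwise search in this regime.

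For fixed design, the cost of a search is studied by Breiman (1992), Ye (1998) and Tian (2020), using random perturbations of the response. Tibshirani (2015) and Mikkelsen and Hansen (2018) express it as a boundary term in Stein's formula. The latter also estimate this term by kernel smoothing for least squares after the lasso. These papers primarily concern in-sample error, for which one number, the degrees of freedom, suffices. Our out-of-sample correction also uses the step at which each boundary was approached.

For random design with $p\asymp n$, Bellec (2023) treats convex penalties, and Patil, Wu and Tibshirani (2024) treat gradient descent. Closest to our work are Bellec and Tan (2024) and Tan and Bellec (2026). They evaluate an iterative algorithm by a triangular combination of past residual vectors, and our criterion has the form introduced in the first of these papers. Their results require Lipschitz updates and a fixed number of iterations, and their weights are built from derivatives. Backward elimination has of order $n$ discontinuous steps, and its derivatives do not register the search at all.

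Technically, we rely on two facts. First, as long as a variable remains in the model, the search among the other variables is unaffected by the components of the data along that variable. Second, removing the least significant variable cannot reverse the sign of another coefficient (Leamer (1975)). The first fact gives concentration despite the discontinuities. The second makes the correction weights essentially non-negative, which prevents errors from accumulating along the path. We also use an integration by parts of Stein–Haff type (Haff (1979)), and we pass from it to tail bounds in the manner of Chatterjee (2007).

### 1.3. Outline of this paper

Section 2 defines the search and the corrected criterion. Section 3.1 gives the main bound, Section 3.2 its consequences for selection and inference, and Section 3.3 two negative results. Limitations are discussed in Section 4. All proofs are in the Appendix.

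## 2. Setting of the analysis

Let $(x_1,\dots,x_p,y)$ be a centered Gaussian vector with covariance matrix $\Gamma$. The response may also depend on infinitely many further Gaussian variables, so no candidate model is assumed to be correct.

Fix $\gamma,\kappa\in(0,1)$. We assume that $1\le p\le\gamma n$ and that $\Gamma\in\mathcal P(\kappa)$, the set of covariance matrices whose correlation matrix has smallest eigenvalue at least $\kappa$. This excludes nearly collinear regressors and a population $R^2$ close to one. It allows strong common factors.

The sample consists of $n$ independent copies, collected in the $n\times p$ matrix $X=(X_1,\dots,X_p)$ and the vector $Y$. A model is a set $m\subseteq\{1,\dots,p\}$, fitted by least squares. Its mean squared error in predicting an independent copy $(x^{(f)},y^{(f)})$, conditional on the sample, is denoted by $\rho^2(m)$.

Backward elimination starts from $m_0=\{1,\dots,p\}$ and sets $m_{t+1}=m_t\setminus\{j_t\}$. Here $j_t$ is the variable whose removal increases the residual sum of squares least; ties have probability zero. Write $\hat\beta_t$, $r_t$ and $T_{t,i}$ for the coefficient vector, the residual vector and the $t$-statistics of $m_t$. Thus $j_t$ minimizes $|T_{t,i}|$ over $i\in m_t$. Put

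$$
\rho(t,u)=E\big[(y^{(f)}-x^{(f)\prime}\hat\beta_t)(y^{(f)}-x^{(f)\prime}\hat\beta_u)\mid X,Y\big],
$$

so that $\rho(t,t)=\rho^2(m_t)$. With $d_t=1-|m_t|/n$, generalized cross-validation is

$$
\mathrm{GCV}(m_t)=\|r_t/d_t\|^2/n .
$$

For $t\ge1$ and $i\in m_t$, define the *margin* by which variable $i$ has survived as

$$
\mu_{t,i}=\min_{0\le s<t}\ |\hat\beta_{s,i}|\left(1-\frac{|T_{s,j_s}|}{|T_{s,i}|}\right). \tag{1}
$$

Let $s_{t,i}$ be the first minimizing step, and put $\tau_{t,i}=|\hat\beta_{t,i}|-\mu_{t,i}$. Let $h_i$ be the usual standard error of $\hat\beta_{0,i}$. Narrow escapes receive the weights

$$
w_{t,i}=\frac{\tau_{t,i}}{h_i}\,L\Big(\frac{\mu_{t,i}}{h_i}\Big),\qquad
L(x)=1_{[0,1]}(x)\sum_{k=0}^{J-1}(2k+1)P_k(1-2x),
$$

where the $P_k$ are the Legendre polynomials and $J=\lceil\log n\rceil$. This is a one-sided version of a standard higher-order kernel (cf. Tsybakov (2009)). It satisfies $|L|\le J^2$, and $\int_0^1Lq=q(0)$ for every polynomial $q$ of degree less than $J$. For $t=0$, set $w_{0,i}=s_{0,i}=0$.

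Next, accumulate the weights over steps and make the result monotone. For $0\le s\le t$, let

$$
G_t(s)=\frac1n\sum_{i\in m_t}w_{t,i}1\{s_{t,i}\ge s\},\qquad G_t^+(s)=\max_{s\le u\le t}G_t(u).
$$

For $s<t$, put $K_{ts}=G_t^+(s)-G_t^+(s+1)\ge0$. The *search-corrected generalized cross-validation criterion* is defined recursively by

$$
\tilde r_t=\frac1{d_t}\Big(r_t+\sum_{s<t}K_{ts}\tilde r_s\Big),\qquad
\mathrm{SGCV}(t)=\frac{\|\tilde r_t\|^2}{n}. \tag{2}
$$

It does not involve $\gamma$ or $\kappa$, and it equals GCV if there are no narrow escapes. Computing it along the whole path takes $O(np^2)$ operations, the same order as one least-squares fit of the largest model.

## 3. Theoretical analysis

### 3.1. Finite-sample results

Although the search as a whole is complicated, it acts on each single coefficient like hard thresholding.

**Proposition 3.1.** *Fix $i\le p$ and $1\le t<p$. Almost surely, there are numbers $b\in\mathbb R$ and $\tau^+,\tau^-\ge0$ with the following properties.*

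(i) *If the search is run with $Y+cX_i$ in place of $Y$, the coefficient of $x_i$ after $t$ steps equals $b+c$ when $b+c\notin[-\tau^-,\tau^+]$. It equals zero when $b+c\in(-\tau^-,\tau^+)$.*

(ii) *If $i\in m_t$, then $\mu_{t,i}$ is the distance of $\hat\beta_{t,i}=b$ from $[-\tau^-,\tau^+]$, and $\tau_{t,i}$ is the threshold on the side of $b$. In particular, $0\le\tau_{t,i}\le|\hat\beta_{t,i}|$.*

In Stein's formula, a jump contributes its height times the density at its location. The weight $w_{t,i}$ is a nearly unbiased estimate of this contribution. To state the main result, put

$$
a_n=(\log n)^7/\sqrt n .
$$

**Theorem 3.2.** *There is a constant $C=C(\gamma,\kappa)$ and, for each $k>0$, a constant $C_k=C_k(\gamma,\kappa)$ such that*

$$
P\left(\max_{0\le t,u\le p}\Big|\frac{\tilde r_t'\tilde r_u}{n}-\rho(t,u)\Big|>C\,a_n\operatorname{Var}[y]\right)\le C_k\,n^{-k}
$$

*for all $n$, all $p\le\gamma n$ and all $\Gamma\in\mathcal P(\kappa)$. In particular, the bound applies to $\max_t|\mathrm{SGCV}(t)-\rho^2(m_t)|$.*

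The rate is optimal up to the logarithmic factor, since not even $\rho^2(m_p)=\operatorname{Var}[y]$ can be estimated faster than $n^{-1/2}$. By Bonferroni's inequality, the theorem also holds simultaneously for searches from polynomially many pre-specified starting models.

### 3.2. Approximation results

**Corollary 3.3.** *The following statements hold uniformly over $p\le\gamma n$ and over those $\Gamma\in\mathcal P(\kappa)$ for which $\operatorname{Var}[y]$ is at most a fixed constant.*

(i) *If $\hat t$ minimizes $\mathrm{SGCV}(t)$, then*

$$
\rho^2(m_{\hat t})=\min_t\rho^2(m_t)+O_p(a_n).
$$

(ii) *For every data-dependent $\hat t$, we have $\mathrm{SGCV}(\hat t)=\rho^2(m_{\hat t})+O_p(a_n)$. With $\Phi$ denoting the standard normal distribution function, the interval*

$$
x^{(f)\prime}\hat\beta_{\hat t}\pm\Phi^{-1}(1-\alpha/2)\,\mathrm{SGCV}(\hat t)^{1/2}
$$

*covers $y^{(f)}$ with probability $1-\alpha+O_p(a_n)$, conditional on the sample.*

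(iii) *Let $\hat\pi$ minimize $\|\sum_t\pi_t\tilde r_t\|$ over probability vectors $\pi$. The conditional prediction error of $\sum_t\hat\pi_t\hat\beta_t$ is within $O_p(a_n)$ of that of the best convex combination of $\hat\beta_0,\dots,\hat\beta_p$.*

Part (ii) covers, for example, stopping by AIC, by BIC or at a fixed significance level.

### 3.3. Other model selectors

The correction is needed throughout the parameter space.

**Theorem 3.4.** *For all $\delta,\alpha\in(0,1)$, there are $c>0$ and $n_0$, depending only on $\gamma,\kappa,\delta,\alpha$, such that the following holds. If $n\ge n_0$, $p\le\gamma n$ and $\Gamma\in\mathcal P(\kappa)$, then, with probability at least $1-\alpha$,*

$$
\rho^2(m_t)-\mathrm{GCV}(m_t)\ge c\operatorname{Var}[y]\qquad\text{for all } t \text{ with } \delta n\le t\le p-\delta n .
$$

The same conclusion follows for $S_p$, which differs from GCV by a factor $1+O(1/n)$. It also follows for AIC and the final prediction error criterion on the scale of Leeb (2008, Section 3.3), because these never exceed GCV.

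One might hope for a criterion that evaluates every subset, however it was found. There is none.

**Proposition 3.5.** *Suppose that $\delta n\le p\le\gamma n$ for some $\delta>0$. There is $c>0$ such that, for all large $n$ and all estimators $\hat R(m)$,*

$$
\sup_{\Gamma\in\mathcal P(\kappa)}P\Big(\max_{m\subseteq\{1,\dots,p\}}|\hat R(m)-\rho^2(m)|\ge c\operatorname{Var}[y]\Big)\ge\frac1{50}.
$$

## 4. Discussion

Proposition 3.5 shows that the restriction $\log\#\mathcal M=o(n)$ cannot simply be dropped from the theory of Leeb (2008). Theorem 3.2 shows that it is not needed for the models that backward elimination actually produces.

Our results have limits. Unlike Leeb (2008), we need a lower eigenvalue bound. Optimality in Corollary 3.3 is relative to the search path, not to all subsets. The proofs use Gaussianity and the removal of one variable at a time, and they do not cover forward selection or $p\ge n$. Finally, the kernel was chosen to simplify the proof, and the logarithmic factor was not optimized. We have not studied the criterion numerically, and a kernel of lower order may be preferable in moderate samples.

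## Appendix: Proofs

The search and the weights are invariant under rescaling of the variables. Except in the last proof, we therefore take $\Gamma$ to have unit diagonal. The symbols $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\kappa$, and $n$ is assumed to be large. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in $p$, $\Gamma$ and all indices. We write $\mathrm{negl}$ for such a quantity, and we put

$$
\ell=\log n,\qquad \epsilon=\ell^4/\sqrt n,\qquad \psi(x)=\Phi(x/\epsilon-\ell).
$$

Let $Z=(X,Y)$, $\hat\Gamma=Z'Z/n$ and $\Delta=\hat\Gamma-\Gamma$. Let $e_1,\dots,e_{p+1}$ be the unit vectors and $e=e_{p+1}$. Regard $\hat\beta_t$ as an element of $\mathbb R^{p+1}$, and put $\theta_t=e-\hat\beta_t$ and $v_t=\|r_t\|^2/n$. Write $\langle a,b\rangle=a'\Gamma b$, with norm $\|\cdot\|_\Gamma$; the norm $\|\cdot\|$ is Euclidean. Then $\theta_p=e$ and

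$$
\rho(t,u)=\langle\theta_t,\theta_u\rangle,\qquad
\theta_t'\hat\Gamma\theta_u=\frac{r_t'r_u}{n}=v_{\min(t,u)},\qquad
(\hat\Gamma\theta_t)_i=0\quad(i\in m_t). \tag{3}
$$

Let $M^s$ be the inverse of the submatrix of $\hat\Gamma$ indexed by $m_s$. Removing $j$ from $m_s$ increases $v_s$ by $\hat\beta_{s,j}^2/M^s_{jj}$ and changes $\hat\beta_{s,i}$ by $-\hat\beta_{s,j}M^s_{ij}/M^s_{jj}$. Hence the expression minimized in (1) is $|\hat\beta_{s,i}|-\lambda_{s,i}$, where

$$
\lambda_{s,i}=\big((v_{s+1}-v_s)M^s_{ii}\big)^{1/2}.
$$

Also, $h_i^2=v_0M^0_{ii}/(n-p)$.

Call a random variable *tame* if its absolute value is at most $(n+\operatorname{tr}\hat\Gamma+\operatorname{tr}\hat\Gamma^{-1})^C$. Coefficients, margins and weights are tame. Since $n\hat\Gamma_{jj}\sim\chi^2_n$ and $n(\Gamma^{-1})_{jj}/(\hat\Gamma^{-1})_{jj}\sim\chi^2_{n-p}$, a tame variable has second moment at most $n^C$. An event of negligible probability therefore contributes negligibly to its mean. We use this without further comment.

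### A.1. Auxiliary results

Fix $i\le p$ and $t<p$, and let $S_i$ be the event that $i\in m_t$. The *protected search* is backward elimination with variable $i$ exempt from removal. On $S_i$, it agrees with the actual search up to step $t$.

In Lemmas A.1, A.3 and A.4, the symbols $m_s,v_s,\theta_s,M^s$ refer to the protected search. We write $b_s$ for its coefficient of $x_i$, and $\lambda_s$ for its value of $\lambda_{s,i}$. For $t\ge1$, put

$$
\mu^\pm=\min_{s<t}(\pm b_s-\lambda_s),\qquad \tau^\pm=\pm b_t-\mu^\pm,
$$

and let $s^\pm$ be the first minimizing step.

Let $\mathcal G$ be the $\sigma$-field generated by $X_i/\|X_i\|$ and by the projections of the columns of $Z$ onto the orthogonal complement of $X_i$. Put $\xi=Z'X_i/\|X_i\|$ and $g=\Gamma e_i$. Then $n\hat\Gamma-\xi\xi'$ is $\mathcal G$-measurable, and $n\hat\Gamma e_i=\xi_i\xi$. Let $\mathcal H$ be generated by $\mathcal G$ and $\xi_1,\dots,\xi_p$. Note that $X$ is $\mathcal H$-measurable.

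**Lemma A.1.** (i) *The vector $\xi$ is independent of $\mathcal G$, with $\xi_i^2\sim\chi_n^2$ and $\xi\mid\xi_i\sim N(\xi_ig,\Gamma-gg')$. Its density is proportional to $\xi_i^{n-1}\exp(-\xi'\Gamma^{-1}\xi/2)$ on $\{\xi_i>0\}$.*

(ii) *In the protected search, $m_s$ and $v_s$ are $\mathcal G$-measurable. So are $\mu_{t,k}$, $s_{t,k}$, $\tau_{t,k}$ and $w_{t,k}$ for $k\ne i$. Moreover, $\theta_s=\theta_s^\circ-b_se_i$, where $\theta_s^\circ$ is $\mathcal G$-measurable and $b_s=\xi'\theta_s^\circ/\xi_i$.*

(iii) *Let $\sigma^2=1/(e'\Gamma^{-1}e)\in[\kappa,1]$ and $\sigma_i=\sigma/\xi_i$. There is a standard normal $\zeta$, independent of $\mathcal H$, such that $b_s-\sigma_i\zeta$ is $\mathcal H$-measurable for every $s$. The quantities $h_i,\lambda_s,s^\pm,\tau^\pm$ are $\mathcal H$-measurable. Given $\mathcal H$, the variable $\mu^\pm$ has a normal density $f^\pm$ with variance $\sigma_i^2$.*

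(iv) *Let $t\ge1$. Then $\tau^\pm\ge0$, and $S_i$ is almost surely the disjoint union of $\{\mu^+>0\}$ and $\{\mu^->0\}$. On $\{\mu^\pm>0\}$, we have $\pm\hat\beta_{t,i}>0$ and $(\mu_{t,i},s_{t,i},\tau_{t,i})=(\mu^\pm,s^\pm,\tau^\pm)$.*

**Proof.** The matrix $Z-X_ig'$ is independent of $X_i$ and has independent $N(0,\Gamma-gg')$ rows. Its components along and orthogonal to $X_i$ are conditionally independent, and the length of $X_i$ is independent of its direction. This gives (i).

Consider a model that contains $i$. Its residual sum of squares, and the coefficients and standard errors of the variables $k\ne i$, can be computed after projecting out $X_i$. Induction over the steps gives (ii); the formula for $b_s$ is the normal equation $\xi'\theta_s=0$.

By (i), $\xi_{p+1}$ is normal with variance $\sigma^2$ given $\mathcal H$. The last entry of each $\theta_s^\circ$ is one, so (iii) follows.

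For (iv), the deletion formulas and $(M^s_{ij})^2\le M^s_{ii}M^s_{jj}$ give Leamer's inequality

$$
|b_{s+1}-b_s|\le\lambda_s .
$$

Hence $\pm b_t\ge\pm b_{t-1}-\lambda_{t-1}\ge\mu^\pm$. If $\mu^+>0$ or $\mu^->0$, then $|b_s|>\lambda_s$ for all $s<t$, so $i$ survives. Conversely, survival implies $|b_s|\ge\lambda_s$ for all $s<t$. The displayed inequality then excludes a change of sign, so $\mu^+\ge0$ or $\mu^-\ge0$. Equality has probability zero by (iii). The remaining claims follow from the definitions. $\square$

**Lemma A.2.** *There are a constant $\Lambda$ and an event $\Omega$, with $P(\Omega^c)$ negligible, on which the actual search satisfies the following for all indices:*

$$
\Lambda^{-1}\Gamma\preceq\hat\Gamma\preceq\Lambda\Gamma,\qquad
|\Delta_{jk}|\le\frac{\ell}{\sqrt n},\qquad
|(\Gamma\theta_s)_i|\le\frac{\ell}{\sqrt n}\quad(i\in m_s); \tag{4}
$$

$$
\|\theta_s\|_\Gamma+\|\hat\beta_s\|\le C,\qquad
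v_s,\ M^s_{ii},\ \sqrt n\,h_i\in[c,C],\qquad
v_{s+1}-v_s\le\frac{C}{|m_s|}; \tag{5}
$$

$$
|w_{t,i}|\le C\ell^2\sqrt n\,|\hat\beta_{t,i}|,\qquad
\frac1n\sum_{i\in m_t}|w_{t,i}|\le C\ell^2\sqrt{|m_t|/n}. \tag{6}
$$

**Proof.** With probability at least $1-2\exp(-x^2/2)$, the singular values of an $n\times(p+1)$ standard Gaussian matrix lie within $\sqrt{p+1}+x$ of $\sqrt n$ (Davidson and Szarek (2001), Theorem II.13). This gives the first part of (4). The second part follows from Bernstein's inequality.

Since $\Gamma\succeq\kappa I$, $\|\theta_s\|\ge1$ and $v_s\le v_p\le\Lambda$, the first part of (4) implies the first two parts of (5). The third follows from $v_{s+1}-v_s=\min_{j\in m_s}\hat\beta_{s,j}^2/M^s_{jj}$. We obtain (6) from $0\le\tau_{t,i}\le|\hat\beta_{t,i}|$, $|L|\le J^2$ and the Cauchy–Schwarz inequality.

If $i\in m_s$, then $(\Gamma\theta_s)_i=-(\xi-\xi_ig)'\theta_s^\circ/\xi_i$. Given $\mathcal G$ and $\xi_i$, the right-hand side is centered normal with variance $\theta_s^{\circ\prime}(\Gamma-gg')\theta_s^\circ/\xi_i^2$. Because $(\Gamma-gg')e_i=0$, this variance is at most $\|\theta_s\|_\Gamma^2/\xi_i^2\le C/n$ whenever $i\in m_s$ and the first part of (4) holds. A Gaussian tail bound and a union bound complete the proof. $\square$

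The next lemma shows that the weights estimate boundary terms with negligible bias.

**Lemma A.3.** *Let $t\ge1$. Let $V$ be a polynomial of degree at most two in $\zeta$, with tame $\mathcal H$-measurable coefficients. Let $\alpha_0,\alpha_1$ be $\mathcal H$-measurable, with $|\alpha_1|\le1$ on $\Omega$. Given $\mathcal H$, let $H^\pm(x)$ be $f^\pm(x)$ times the value that $V\,\Phi(\alpha_0+\alpha_1\zeta)$ takes when $\mu^\pm=x$. Then $\sup_x|H^\pm(x)|$ is tame, and*

$$
E\big[1\{\mu^\pm>0\}\,w_{t,i}\,V\,\Phi(\alpha_0+\alpha_1\zeta)\big]=E[\tau^\pm H^\pm(0)]+\mathrm{negl}.
$$

**Proof.** By Lemma A.1, the left-hand side equals $E[\tau^\pm\int_0^1L(x)H^\pm(h_ix)\,dx]$. The function $V\Phi'(\zeta)/\sigma_i$ is a combination of $\Phi',\Phi'',\Phi'''$ with tame coefficients, which proves the first claim.

Fourier inversion gives $|\Phi^{(k)}|\le\sqrt{k!}$ for all $k$. Consider the $\mathcal H$-measurable event $\{|\alpha_1|\le1,\ h_i\le C\sigma_i\}$, which contains $\Omega$. On this event, Leibniz' rule bounds the $J$th derivative of $x\mapsto H^\pm(h_ix)$ by a tame multiple of $C^J\sqrt{(J+3)!}$.

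Now expand this function at zero to degree $J-1$ and use the reproducing property of $L$. The integral differs from $H^\pm(0)$ by at most a tame multiple of

$$
J^2C^J\sqrt{(J+3)!}\,/J!=\exp\big(-\tfrac12J\log J+O(J)\big).
$$

This is negligible because $J\ge\log n$. $\square$

We use two choices of a vector $\vartheta$ and a number $\nu$. Either $(\vartheta,\nu)=(e,n)$, or $(\vartheta,\nu)=(\theta_u,n-1)$ for some $u\le t$. Define

$$
Q_i=\frac{1_{S_i}}{n}\Big(\nu(\Delta\vartheta)_i\,\hat\beta_{t,i}-\big\langle\vartheta,\ \theta_t+w_{t,i}\theta_{s_{t,i}}\big\rangle\Big). \tag{7}
$$

Let $D=D_\vartheta=\xi_i(\Gamma\vartheta)'\nabla_\xi$, where derivatives are taken with $\mathcal G$ held fixed.

**Lemma A.4.** *We have*

$$
Db_s=\langle\vartheta,\theta_s\rangle,\qquad
|D\lambda_s|^2\le(v_{s+1}-v_s)\,\vartheta'\Gamma\hat\Gamma^{-1}\Gamma\vartheta. \tag{8}
$$

*Let $U=U^\circ+\sum_{s\le t}c_sb_s$, where $U^\circ$ and the $c_s$ are $\mathcal G$-measurable and $\sum_s|c_s|\le C\ell^2$. Then*

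$$
E[Q_i\psi(U)]=\frac1nE\Big[1_{S_i}\Big(\hat\beta_{t,i}\psi'(U)\,DU-\operatorname{sgn}(\hat\beta_{t,i})\,w_{t,i}\,\psi(U)\,D\lambda_s\big|_{s=s_{t,i}}\Big)\Big]+\mathrm{negl}. \tag{9}
$$

*For $t=0$, the term containing $w_{t,i}$ is absent.*

**Proof.** Put $\omega=\Gamma\vartheta$. Then $Db_s=\omega'\theta_s^\circ-b_s\omega_i=\omega'\theta_s$. Also $D\hat\Gamma=\omega e_i'\hat\Gamma+\hat\Gamma e_i\omega'$, so $DM^s_{ii}=-2(M^s\omega_{m_s})_i$. By the Cauchy–Schwarz inequality,

$$
\big|D(M^s_{ii})^{1/2}\big|^2\le\omega_{m_s}'M^s\omega_{m_s}\le\omega'\hat\Gamma^{-1}\omega .
$$

This proves (8).

Let $F$ be locally Lipschitz in $\xi$, with $F$ and $\nabla F$ bounded by polynomials of fixed degree in $\|\xi\|$ and $1/\xi_i$. For a $\mathcal G$-measurable vector $a$, integration by parts against the density in Lemma A.1(i) gives

$$
E[D_aF\mid\mathcal G]=E\big[(\xi_i\,\xi'a-n(\Gamma a)_i)F\mid\mathcal G\big]=nE[(\Delta a)_iF\mid\mathcal G].
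$$

For $\vartheta=\theta_u$, apply this to $(\theta_u^\circ,F)$ and to $(e_i,b_uF)$, and subtract. Since $D_{e_i}b_u=(\Gamma\theta_u)_i=-(\Delta\theta_u)_i$, we obtain, for both choices of $\vartheta$,

$$
\nu E[(\Delta\vartheta)_iF\mid\mathcal G]=E[DF\mid\mathcal G]. \tag{10}
$$

For $t=0$, the claim follows on taking $F=b_0\psi(U)$. For $t\ge1$, take

$$
F=b_t\psi(U)\sum_\pm\chi_k(\mu^\pm),\qquad \chi_k(x)=\min\{\max(kx,0),1\}.
$$

Put $V^\pm=\langle\vartheta,\theta_{s^\pm}\rangle\mp D\lambda_s|_{s=s^\pm}$. Since $\mu^\pm$ is a minimum of finitely many smooth functions, $D\mu^\pm=\pm V^\pm$ almost everywhere. Using $\pm b_t=\tau^\pm+\mu^\pm$, we get

$$
DF=\sum_\pm\chi_k(\mu^\pm)\big(\langle\vartheta,\theta_t\rangle\psi(U)+b_t\psi'(U)DU\big)
+\sum_\pm k\,1\{0<\mu^\pm<1/k\}(\tau^\pm+\mu^\pm)V^\pm\psi(U).
$$

Given $\mathcal H$, each $\theta_s$ is affine in $\zeta$ and each $M^s$ is fixed. Thus $V^\pm$ is at most quadratic in $\zeta$. Moreover, $\psi(U)=\Phi(\alpha_0+\alpha_1\zeta)$, with $|\alpha_1|\le C\ell^2\sigma_i/\epsilon\le1$ on $\Omega$. So Lemma A.3 applies with $V=V^\pm$.

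Take expectations in (10) and let $k\to\infty$. The second sum in $DF$ contributes

$$
\sum_\pm E\Big[k\int_0^{1/k}(\tau^\pm+x)H^\pm(x)\,dx\Big]\longrightarrow\sum_\pm E[\tau^\pm H^\pm(0)].
$$

In the other terms, $\sum_\pm\chi_k(\mu^\pm)\to1_{S_i}$. All limits are justified by dominated convergence. Substituting Lemma A.3 and rearranging gives (9). $\square$

We now return to the actual search. The last auxiliary lemma turns identities such as (9) into tail bounds. Put

$$
\eta_i=C\big(\ell^2|\hat\beta_{t,i}|/\sqrt n+\ell^4/n\big),
$$

so that $\eta_i\le\epsilon/\ell$ on $\Omega$. We shall use that

$$
\epsilon^k|\psi^{(k)}(x')|\le C\ell^k\psi(x)+\mathrm{negl}\qquad\text{if } |x'-x|\le\epsilon/\ell,\quad k=0,1,2. \tag{11}
$$

To see this, put $z=x/\epsilon-\ell$. For $z\le-\ell$, the left-hand side is negligible. For $z\ge0$, we have $\psi(x)\ge1/2$. In between, use $\Phi'(z')\le3\Phi'(z)\le3(1+\ell)\Phi(z)$ for $|z'-z|\le1/\ell$.

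**Lemma A.5.** *Let $Q,Q_1,\dots,Q_p$ be tame, with $Q_i=0$ outside $S_i$, and let $U_1,\dots,U_p$ be random variables. Suppose that, on $\Omega$,*

$$
\Big|Q-\sum_iQ_i\Big|\le\frac{C\ell}{\sqrt n},\qquad
|Q_i|\le C\Big(\frac{\ell^2|\hat\beta_{t,i}|}{\sqrt n}+\frac1n\Big),\qquad
1_{S_i}|Q-U_i|\le\eta_i. \tag{12}
$$

*Suppose also that*

$$
\sum_iE[Q_i\psi(U_i)]\le C\ell^3n^{-1/2}E[\psi(Q)]+\mathrm{negl}. \tag{13}
$$

*Then $P(Q>\ell\epsilon)$ is negligible.*

**Proof.** On $\Omega$, (5) gives $\sum_i|Q_i|\eta_i\le C\ell^6/n$. By (11), replacing $\psi(U_i)$ with $\psi(Q)$ in (13) therefore costs at most $C\ell^7(n\epsilon)^{-1}E[\psi(Q)]+\mathrm{negl}$. Hence

$$
E[Q\psi(Q)]\le C\ell^3n^{-1/2}E[\psi(Q)]+\mathrm{negl}\le(\epsilon/2)E[\psi(Q)]+\mathrm{negl}.
$$

On $\{Q<\epsilon\}$, we have $\psi(Q)\le\Phi(1-\ell)$, which is negligible. It follows that $E[\psi(Q)1\{Q\ge\epsilon\}]$ is negligible. Finally, $\psi(Q)\ge1/2$ when $Q>\ell\epsilon$. $\square$

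### A.2. Proofs of main results

**Proof of Proposition 3.1.** Replacing $Y$ by $Y+cX_i$ leaves the protected models and the $\lambda_s$ unchanged, and adds $c$ to every $b_s$. With $b=b_t$, the quantity $\mu^\pm$ becomes $\pm(b+c)-\tau^\pm$. The claims follow from Lemma A.1(iv) and its proof. $\square$

Theorem 3.2 is deduced from three relations. To state them, put

$$
\varphi_t=d_t\theta_t-\frac1n\sum_{i\in m_t}w_{t,i}\theta_{s_{t,i}}. \tag{14}
$$

**Proposition A.6.** *Outside an event of negligible probability, the following hold for all $0\le s\le u\le t\le p$:*

$$
\text{(i) } |\langle e,\varphi_t\rangle-v_t|\le\ell\epsilon,\qquad
\text{(ii) } |\langle\theta_u,\varphi_t-e\rangle|\le\ell\epsilon,\qquad
\text{(iii) } G_t(u)-G_t(s)\le\ell\epsilon .
$$

**Proof.** By a union bound, we may fix $s,u,t$. For $t=p$, the claims follow from $\varphi_p=e$ and (4). So let $t<p$.

For (i), take $\vartheta=e$ and $Q=\langle e,\varphi_t\rangle-v_t$. For (ii), take $\vartheta=\theta_u$ and $Q=\langle\theta_u,\varphi_t-e\rangle$. With $Q_i$ as in (7),

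$$
\sum_iQ_i=\frac\nu n\,\vartheta'\Delta(e-\theta_t)-\langle\vartheta,\theta_t-\varphi_t\rangle .
$$

By (3), this equals $Q+e'\Delta e$ in case (i), and $Q+\langle\theta_u,\hat\beta_t\rangle/n$ in case (ii). The first two conditions in (12) now follow from Lemma A.2.

Fix $i$. Form (14) in the search that protects $i$, omit the $i$th summand, and call the result $\varphi^{(i)}$. It is a linear combination of $\theta_0,\dots,\theta_t$ with $\mathcal G$-measurable coefficients. Their absolute sum is at most $C\ell^2$ on $\Omega\cap S_i$; we reset them to zero whenever this bound fails. Still in the protected search, define

$$
U_i=\langle e,\varphi^{(i)}\rangle-v_t\quad\text{in case (i)},\qquad
U_i=\theta_u'(\Gamma-gg')\varphi^{(i)}-\langle\theta_u,e\rangle\quad\text{in case (ii)}.
$$

Since $(\Gamma-gg')e_i=0$, both have the form required in Lemma A.4. By (8), $DU_i$ equals $-\langle e_i,e\rangle\langle e,\varphi^{(i)}\rangle$ in case (i), and $\langle e_i,e\rangle\|\theta_u\|_\Gamma^2$ in case (ii).

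On $\Omega\cap S_i$, Lemma A.2 gives

$$
\|\varphi_t-\varphi^{(i)}\|_\Gamma\le C|w_{t,i}|/n,\qquad |g'\theta_u|\,|g'\varphi^{(i)}|\le C\ell^4/n .
$$

Therefore, on that event,

$$
|Q-U_i|\le\eta_i,\qquad |DU_i-\langle e_i,e\rangle B|\le\eta_i, \tag{15}
$$

where $B=-\langle e,\varphi_t\rangle$ in case (i) and $B=\|\theta_u\|_\Gamma^2$ in case (ii). Note that $B$ does not depend on $i$, and that $|B|\le C\ell^2$ on $\Omega$. This completes the verification of (12).

To verify (13), sum (9) over $i$, with $U=U_i$. We bound the integrands on $\Omega$, using (11) and omitting negligible terms. By (8), (4), (5) and (6), the terms containing $D\lambda_s$ total at most

$$
\frac{C\psi(Q)}{n\sqrt{|m_t|}}\sum_{i\in m_t}|w_{t,i}|\le\frac{C\ell^2}{\sqrt n}\psi(Q)
$$

in absolute value. In the other terms, replace $\psi'(U_i)DU_i$ by $\psi'(Q)\langle e_i,e\rangle B$. By (15), the total error is at most

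$$
\frac{C\ell^4}{n\epsilon^2}\psi(Q)\sum_i|\hat\beta_{t,i}|\eta_i\le\frac{C}{\sqrt n}\psi(Q).
$$

What remains is $n^{-1}\psi'(Q)B\langle\hat\beta_t,e\rangle$, whose absolute value is at most $C\ell^3(n\epsilon)^{-1}\psi(Q)$. Thus (13) holds, and Lemma A.5 bounds the upper tail of $Q$. The same argument applies to $-Q$, $-Q_i$ and $-U_i$. This proves (i) and (ii).

For (iii), we may assume $t\ge1$. Put

$$
Q_i=-n^{-1}1_{S_i}w_{t,i}1\{s\le s_{t,i}<u\},\qquad Q=\sum_iQ_i=G_t(u)-G_t(s).
$$

Let $U_i$ be the corresponding sum over $k\ne i$ in the search that protects $i$. It is $\mathcal G$-measurable, and $Q-U_i=Q_i$ on $S_i$, so (12) holds. Lemma A.3 with $\alpha_1=0$ gives

$$
E[Q_i\psi(U_i)]=-\frac1n\sum_\pm E\big[\tau^\pm f^\pm(0)1\{s\le s^\pm<u\}\psi(U_i)\big]+\mathrm{negl}\le\mathrm{negl},
$$

because $\tau^\pm\ge0$. Lemma A.5 applies again. $\square$

**Proof of Theorem 3.2.** Work on the intersection of $\Omega$ with the event on which the conclusions of Proposition A.6 hold. Let $A$ be the lower triangular matrix with $A_{tt}=d_t$ and $A_{ts}=-K_{ts}$ for $s<t$. Put $\varphi_t^+=\sum_sA_{ts}\theta_s$. Summation by parts, with $\theta_{-1}=0$, gives

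$$
\varphi_t-\varphi_t^+=\sum_{s<t}\big(G_t^+(s)-G_t(s)\big)(\theta_s-\theta_{s-1}).
$$

The coefficients lie in $[0,\ell\epsilon]$ by Proposition A.6(iii). By (3), the increments $\theta_s-\theta_{s-1}$ are orthogonal with respect to $\hat\Gamma$, and their squared $\hat\Gamma$-norms sum to at most $v_p$. So (4) gives $\|\varphi_t-\varphi_t^+\|_\Gamma\le C\ell\epsilon$. Consequently,

$$
|\langle e,\varphi_t^+\rangle-v_t|\le C\ell\epsilon,\qquad
|\langle\theta_u,\varphi_t^+-e\rangle|\le C\ell\epsilon\quad(u\le t). \tag{16}
$$

By (6), $\sum_s|A_{us}|\le1+G_u^+(0)\le C\ell^2$. For $u\le t$, it follows that

$$
|\langle\varphi_u^+,\varphi_t^+\rangle-v_u|
\le\sum_{s\le u}|A_{us}|\,|\langle\theta_s,\varphi_t^+-e\rangle|+|\langle\varphi_u^+,e\rangle-v_u|
\le C\ell^3\epsilon=Ca_n. \tag{17}
$$

It remains to invert $A$. Its diagonal is positive and its other entries are non-positive. Forward substitution therefore shows that $W=A^{-1}$ has non-negative entries. Since $\theta_t=\sum_sW_{ts}\varphi_s^+$, the first part of (16) gives

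$$
C\ge\langle e,\theta_t\rangle=\sum_sW_{ts}\langle e,\varphi_s^+\rangle\ge(v_0-C\ell\epsilon)\sum_sW_{ts}.
$$

As $v_0\ge c$, the row sums of $W$ are bounded by a constant, however long the path is.

By (2), $\tilde r_t=\sum_sW_{ts}r_s$. Using (3), we get

$$
\rho(t,u)-\frac{\tilde r_t'\tilde r_u}{n}
=\sum_{s,s'}W_{ts}W_{us'}\big(\langle\varphi_s^+,\varphi_{s'}^+\rangle-v_{\min(s,s')}\big).
$$

By (17), this is at most $Ca_n$ in absolute value. Small values of $n$ are covered by enlarging $C_k$. $\square$

**Proof of Corollary 3.3.** Theorem 3.2 shows that $\|\sum_t\pi_t\tilde r_t\|^2/n$ is within $O_p(a_n)$ of the conditional prediction error of $\sum_t\pi_t\hat\beta_t$, uniformly over probability vectors $\pi$. This gives (i), (iii) and the first claim in (ii). Given the sample, $y^{(f)}-x^{(f)\prime}\hat\beta_{\hat t}$ is centered normal with variance $\rho^2(m_{\hat t})\ge\kappa\operatorname{Var}[y]$. The statement on coverage follows. $\square$

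**Proof of Theorem 3.4.** In this proof, numbered constants may also depend on $\delta$ and $\alpha$. The matrix $W$ above has non-negative entries and $W_{ss}\ge1$, so $r_t'\tilde r_s/n\ge v_0$. Expanding the square in (2) gives

$$
\mathrm{SGCV}(t)-\mathrm{GCV}(m_t)\ge2v_0\sum_{s<t}K_{ts}\ge2v_0G_t(0).
$$

By Theorem 3.2 and (5), it suffices to bound $G_t(0)$ away from zero for $\delta n\le t\le p-\delta n$. We do this in three steps.

*Step 1: the residual sum of squares has grown.* By Lemma A.1(iii), $P(|\hat\beta_{0,i}|\le x/\sqrt n)\le x/\sqrt\kappa$. Take $x=\alpha\delta\sqrt\kappa/4$. By Markov's inequality, with probability at least $1-\alpha/2$, at most $\delta n/2$ of the initial coefficients are this small. Let $\Omega'$ be the intersection of that event with $\Omega$. On $\Omega'$, for all $t\ge\delta n$,

$$
v_t-v_0\ge\frac\kappa\Lambda\|\hat\beta_t-\hat\beta_0\|^2\ge\frac\kappa\Lambda\sum_{i\notin m_t}\hat\beta_{0,i}^2\ge c_0>0 .
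$$

*Step 2: many survivors are close to a substantial jump.* Work on $\Omega'$, and put $C_2=16\Lambda^2/(\kappa\delta)$. If $c_2>0$ is small enough, there is an $s<t$ with

$$
n(v_{s+1}-v_s)\ge C_2(v_t-v_s)+c_2. \tag{18}
$$

Otherwise, the right-hand side $R_s$ of (18) would satisfy $(1-C_2/n)R_s\le R_{s+1}$ for all $s<t$. Since $R_t=c_2$, this would give $C_2c_0\le R_0\le2c_2\exp(C_2)$, which is false for small $c_2$.

For this $s$ and all $i\in m_t$, we have

$$
\tau_{t,i}\ge\lambda_{s,i}-|\hat\beta_{t,i}-\hat\beta_{s,i}|,\qquad
\lambda_{s,i}^2\ge\frac{v_{s+1}-v_s}{\Lambda},\qquad
\|\hat\beta_t-\hat\beta_s\|^2\le\frac\Lambda\kappa(v_t-v_s).
$$

By (18), all but $\delta n/4$ of the survivors therefore satisfy $\tau_{t,i}\ge\lambda_{s,i}/2\ge c_1/\sqrt n$. By (5), all but $\delta n/4$ satisfy $\mu_{t,i}\le|\hat\beta_{t,i}|\le C_1/\sqrt n$. Put

$$
I_i=1\{\tau_{t,i}\ge c_1/\sqrt n,\ \mu_{t,i}\le C_1/\sqrt n\}.
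$$

Since $|m_t|\ge\delta n$, we have $\sum_{i\in m_t}I_i\ge|m_t|/2$ on $\Omega'$.

*Step 3: such survivors force $G_t(0)$ to be large.* Let $R$ be normal with arbitrary mean, density $f_R$ and variance in $[\kappa/\Lambda,\Lambda]$. Then

$$
P(0<R\le C_1)-\tfrac14P(R>0)\le C_3f_R(0).
$$

Indeed, the left-hand side is negative once the mean exceeds a constant. For all smaller means, Mills' ratio $P(R>0)/f_R(0)$ is bounded.

Apply this to $R=\sqrt n\,\mu^\pm$, given $\mathcal H$, on the event $\{n/\Lambda\le\xi_i^2\le\Lambda n\}$. With $c_3=\min(1,c_1/C_3)$, we obtain

$$
c_3\,E\big[1\{\mu^\pm>0\}(I_i-\tfrac14)\mid\mathcal H\big]\le\tau^\pm f^\pm(0).
$$

Now take $Q_i=n^{-1}1_{S_i}\big(c_3(I_i-\tfrac14)-w_{t,i}\big)$ and $Q=\sum_iQ_i$. Define the $\mathcal G$-measurable $U_i$ as in the proof of Proposition A.6(iii). Then (12) holds, and the last display and Lemma A.3 give $E[Q_i\psi(U_i)]\le\mathrm{negl}$.

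By Lemma A.5, $Q\le\ell\epsilon$ for all $t$ under consideration, outside an event of negligible probability. On the rest of $\Omega'$, Step 2 then gives $G_t(0)\ge c_3\delta/4-\ell\epsilon$. $\square$

**Proof of Proposition 3.5.** Let $k=\lfloor\eta n\rfloor$, where $\eta\le\min\{\delta,(1-\kappa)^2\}$ is a small constant. Let $x_1,\dots,x_p,u$ be independent standard normals, and let $y=\sum_{j\le k}x_j\beta_j+u$. Draw the $\beta_j=\pm n^{-1/2}$ with independent uniform signs. For every choice of signs, $\operatorname{Var}[y]\le2$, and the correlation matrix has smallest eigenvalue at least $1-\sqrt\eta\ge\kappa$.

Let $\beta^*$ be a conditionally independent draw from the posterior distribution of $\beta$. Let $m\subseteq\{1,\dots,k\}$ have least-squares estimator $\hat\beta(m)$. Since $\|\beta\|=\|\beta^*\|$, the values of $\rho^2(m)$ under $\beta$ and under $\beta^*$ differ by $2|\hat\beta(m)'(\beta-\beta^*)|$.

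Put $z=(X_j'Y/n)_{j\le k}$. With probability tending to one, $\|z\|\le C\sqrt\eta$, and the normalized Gram matrix of $X_1,\dots,X_k$ is within $3\sqrt\eta$ of the identity in operator norm. Then $\|\hat\beta(m)-z_m\|\le C\eta$ for all $m\subseteq\{1,\dots,k\}$. Splitting the indices according to the sign of $z_j(\beta_j-\beta_j^*)$ gives

$$
\max_m|\hat\beta(m)'(\beta-\beta^*)|\ge\frac12\sum_{j\le k}|z_j|\,|\beta_j-\beta_j^*|-C\eta^{3/2}. \tag{19}
$$

Even if the other coefficients are revealed, any estimator of $\beta_j$ errs with probability at least $E\,\Phi(-\|X_j\|/\sqrt n)$. This tends to $\Phi(-1)>0.15$, and the bound applies in particular to $\beta_j^*$. Given $X$ and $\beta$, the variable $z_j$ is normal with standard deviation $\|X_j\|/n$. Hence $P(\sqrt n|z_j|\le0.05)\le0.05$ for large $n$.

Each $j\le k$ thus satisfies both $\beta_j\ne\beta_j^*$ and $\sqrt n|z_j|>0.05$ with probability at least $0.1$. So, with probability at least $0.05$, at least $0.05k$ indices do. For small $\eta$, the right-hand side of (19) then exceeds $\eta/500$.

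Consequently, with probability at least $0.05-o(1)$, the maximal error of $\hat R$ is at least $\eta/500$ under one of $\beta$ and $\beta^*$. The two have the same joint distribution with the sample, so this happens under $\beta$ with probability at least $0.025-o(1)$. $\square$

## References

Bellec, P.C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. *Inf. Inference* **12** 2782–2817.

Bellec, P.C. and Tan, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87** 738–754.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24** 2350–2383.

Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* **78** 131–136.

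Breiman, L. and Spector, P. (1992). Submodel selection and evaluation in regression. The X-random case. *Internat. Statist. Rev.* **60** 291–319.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* **138** 305–321.

Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I** 317–366. Amsterdam: North-Holland.

Haff, L.R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* **9** 531–544.

Leamer, E.E. (1975). A result on the sign of restricted least-squares estimates. *J. Econometrics* **3** 387–390.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* **14** 661–690.

Leeb, H. (2009). Conditional predictive inference post model selection. *Ann. Statist.* **37** 2838–2876.

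Mikkelsen, F.R. and Hansen, N.R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* **54** 819–841.

Patil, P., Wu, Y. and Tibshirani, R.J. (2024). Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793.

Tan, K. and Bellec, P.C. (2026). Generalization error estimation for primal–dual algorithms in non-smooth regression. arXiv:2608.13870.

Tian, X. (2020). Prediction error after model search. *Ann. Statist.* **48** 763–784.

Tibshirani, R.J. (2015). Degrees of freedom and model search. *Statist. Sinica* **25** 1265–1296.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* **93** 120–131.
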